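\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{cleveref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\allones}{\mathbf{1}}
\newcommand{\allzeros}{\mathbf{0}}
\newcommand{\supt}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}

\title{The Limits of von Neumann's Hide-and-Seek Game:\\
Tight Size Bounds for Monotone Reductions from Matching to Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Von Neumann reduced the $n\times n$ assignment problem to a zero-sum game with $2n$ rows and $n^2$ columns whose value is the reciprocal of the optimum. Adler, Bullinger, and Vazirani extended his construction to large classes of linear programs. We determine what this freedom can achieve for matching problems. We consider all reductions whose value determines the optimum exactly and whose underlying LP is \emph{monotone} in the edge weights, with each coefficient either differentiable or a function of a single weight. Nothing is assumed about the players' strategies.

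For the assignment problem with $n\ge5$, the least total number of pure strategies in such a game is exactly $n^2+2n-1$, one fewer than von Neumann used. The number of rows has a threshold at $n$: for fixed $\varepsilon>0$, polynomially many columns suffice with $(1+\varepsilon)n$ rows, whereas $(1-\varepsilon)n$ rows force $n^{\Omega(n)}$ columns. For non-bipartite matching, the least size is $2^{\Theta(n)}$. The lower bounds hold for monotone LPs of every sign pattern. Monotonicity cannot be dropped: using a recent result on virtual extended formulations, we obtain a polynomial-size game for non-bipartite matching whose payments are signed combinations of two reciprocal weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the earliest links between game theory and combinatorial optimization is the \emph{hide-and-seek game} of \citet{vN53}. Take the complete bipartite graph with $n$ vertices on each side and positive edge weights $w$. The column player hides in an edge $e$, the row player names a vertex, and he collects $1/w_e$ from her if the vertex lies on $e$. The value of this $2n\times n^2$ game is the reciprocal of the maximum weight of a matching. Furthermore, the hider's maximin strategies are rescaled optimal fractional matchings.

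\citet{ABV24} explained this construction as a rescaling of a linear program (LP), and showed that it works far more generally. Whenever $b$ and $c$ are positive, the LP $\max\{c\supt x: Ax\le b,\ x\ge\allzeros\}$ is equivalent to the \emph{production planning game} with payoffs $a_{ij}/(b_ic_j)$. Here $A$ may have negative entries, and rows are scaled as well as columns. A second reduction covers $A\ge\allzeros$ with arbitrary $b$ and $c$.

This opens up a much larger supply of games, even for von Neumann's own problem. The weights can now enter the profits $c$, the availabilities $b$, and the technology $A$, all at once and nonlinearly. Two questions arise. Is there a smaller game for the assignment problem? And is there a game of reasonable size for its closest relative, matching in non-bipartite graphs?

We answer both questions for reductions that keep one feature of the original: a heavier edge can only help the hider. That is, raising a weight never lowers a profit or an availability and never raises an entry of $A$. We call such LPs and their games \emph{monotone}. We require that the value determines the optimum exactly, and that each coefficient is differentiable or depends on just one weight (\Cref{def:mono}). The coefficients need not be efficiently computable, and the strategies need not have anything to do with matchings. For monotone games, we prove the following.
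\begin{enumerate}
\item Von Neumann's game is optimal up to a single strategy. For $n\ge4$, the hider needs $n^2$ strategies. One of the seeker's $2n$ strategies can be saved for free. Saving a second one raises the number of strategies that the hider needs to exactly $2(n-1)^2+1$ (\Cref{thm:exact}).
\item The seeker's strategies can be almost halved, but not reduced further at polynomial cost. For fixed $\varepsilon>0$, he can do with $(1+\varepsilon)n$ strategies in a game of polynomial size. With $(1-\varepsilon)n$, the hider needs $n^{\Omega(n)}$ strategies (\Cref{thm:threshold}).
\item For matching in the complete graph on $n$ vertices, the least number of strategies is $2^{\Theta(n)}$ (\Cref{cor:general}).
\end{enumerate}
The lower bounds are proved for monotone LPs without any sign restrictions. Hence, they apply to the LPs handled by either reduction of \citet{ABV24}, and also to those outside both classes.

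All three lower bounds come from one structural statement, \Cref{thm:main}. \citet{ABV24} point out two virtues of their reduction: the value of the game reveals the optimum, and the players have distinct roles. We show that for monotone reductions from matching problems, the first virtue forces a form of the second. At a suitable weight vector, the hider's optimal strategies must encode all perfect matchings through a nonnegative linear map.

Finally, the third result depends on monotonicity in the strongest way. If a single coefficient of the LP may decrease with the weights, polynomial size is possible. There is also a polynomial-size game with payments of the form $\alpha/w_e+\beta/w_f$, provided that $\alpha$ and $\beta$ may be negative (\Cref{thm:signed}).

\paragraph{Related Work}
Reductions from general LPs to games go back to \citet{Dan51} and were completed by \citet{Adl13}, \citet{BR23}, and \citet{vS23}; see also \citet{AvS26}. These papers construct a game from a given LP. We ask how small the LP and its game can be for a given combinatorial problem.

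When the feasible region is fixed and the weights only form a linear objective, this is the subject of extended formulations \citep{Yan91}. In that setting, \citet{FKPT13} showed that the assignment problem needs $n^2$ inequalities, and \citet{Rot17} proved an exponential bound for non-bipartite matching. We use the latter theorem, and we refine the counting argument for the former. \citet{BPZ15} allow other encodings of the objective, but still fix the feasible region. \citet{HL24} transfer extension complexity bounds to monotone and input-convex neural networks, which likewise correspond to a fixed feasible region. To our knowledge, the bounds above were not known when the weights also enter the constraints.

That this makes a difference was shown recently. Matching can be written as a difference of two polynomial-size LPs \citep{VEF26}, which answers a question of \citet{HL24}. Such a difference is a single LP with the weights in both $b$ and $c$. Thus, Rothvoss's bound is false for general programs with varying constraints. Our results show that it survives under monotonicity, and that one non-monotone coefficient is enough to break it.

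Monotone LPs with inputs in $b$ and $c$ were introduced by \citet{OP19} as a model for computing partial Boolean functions. Our model also allows inputs in $A$ and nonlinear coefficients, but it computes a real function exactly, so our bounds do not imply Boolean ones. The idea of differentiating the value of a game through its optimal strategies is due to \citet{Mil56}.

\section{Preliminaries}
\label{sec:prelims}

Inequalities between vectors or matrices are meant entrywise. For $S\subseteq E$, we write $\chi_S\in\{0,1\}^E$ for its indicator vector and $w(S)=w\supt\chi_S$. Given $A\in\R^{r\times s}$, $b\in\R^r$, and $c\in\R^s$ with $r,s\ge 1$, we consider the pair
\[
(P)\quad \max\{c\supt x: Ax\le b,\ x\ge\allzeros\},
\qquad\qquad
(D)\quad \min\{b\supt y: A\supt y\ge c,\ y\ge\allzeros\}.
\]
We refer to $r$ and $s$ as the numbers of \emph{rows} and \emph{columns}, and to $r+s$ as the \emph{size}. In a zero-sum game, the row player maximizes and the column player minimizes.

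\begin{proposition}[{\citealp[Theorem~3.1]{ABV24}}]\label{prop:ABV}
Let $b,c>\allzeros$, and let $M$ be the game with entries $a_{ij}/(b_ic_j)$. Then $(P)$ has an optimal solution if and only if $M$ has positive value. In this case, the two values are reciprocal, and the maximin strategies of the column and row player are the optimal solutions of $(P)$ and $(D)$, respectively, up to a rescaling of the coordinates.
\end{proposition}

A \emph{partition problem} consists of a matrix $H\in\{0,1\}^{V\times E}$ without zero columns and a nonempty family $\F$ of sets $S\subseteq E$ with $H\chi_S=\allones$. We assume that no element of $E$ lies in every member of $\F$. The \emph{optimum} for weights $w\in\R^E_{>0}$ and the \emph{polytope} of the problem are
\[
h(w)=\max_{S\in\F}w(S)\qquad\text{and}\qquad K=\operatorname{conv}\{\chi_S:S\in\F\}.
\]
In our two applications, $H$ is the vertex-edge incidence matrix of a graph and $\F$ is its set of perfect matchings. The \emph{assignment problem} uses $K_{n,n}$, and \emph{non-bipartite matching} uses $K_n$ for even $n\ge4$. In both cases, $h(w)$ is also the maximum weight of an arbitrary matching.

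\begin{definition}\label{def:mono}
A \emph{monotone program} for a partition problem assigns to each $w\in\R^E_{>0}$ an LP $(P_w)$ of fixed dimensions, with data $A(w)$, $b(w)$, $c(w)$, subject to three conditions.
\begin{enumerate}
\item If $w\le w'$, then $A(w)\ge A(w')$, $b(w)\le b(w')$, and $c(w)\le c(w')$.
\item Each entry of $A$, $b$, and $c$ is differentiable or depends on only one coordinate of $w$.
\item $(P_w)$ has optimal value $v(w)=\psi(h(w))$, for a fixed differentiable function $\psi$ with $\psi'>0$.
\end{enumerate}
If $b$ and $c$ are always positive, we call the game of \Cref{prop:ABV} a \emph{monotone game}.
\end{definition}

Von Neumann's game is the case $A=H$, $b=\allones$, $c=w$. Taking $b=\allones$ and $c=\allones$ shows that every game with value $1/h(w)$ whose payments are nonincreasing differentiable functions of $w$ is a monotone game. So is every production planning game with value $1/h(w)$, a fixed matrix $A$ of arbitrary signs, and nondecreasing differentiable $b$ and $c$. Some condition like the second one is needed to exclude the $1\times1$ game with payment $1/h(w)$. All our constructions have $\psi(t)=t$.

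The \emph{extension complexity} $\xc(K)$ is the least number of inequalities, equations being free, that describe a polyhedron having $K$ as an affine image. We rely on two published results. First, the polytope of non-bipartite matching has $\xc(K)=2^{\Omega(n)}$ \citep{Rot17}. Second, for every feasible system of linear inequalities there is a constant $\kappa$ such that the distance from any point to the solution set is at most $\kappa$ times its largest constraint violation \citep{Hof52}.

\section{Limits of von Neumann's Reduction}
\label{sec:limits}

We first show that every monotone program contains a description of the solutions. We then use this description to analyze the assignment problem.

\subsection{Recovering the Solutions from the Value}

Fix a monotone program, and let $X(w)$ and $Y(w)$ be its sets of primal and dual optimal solutions. They are nonempty but may be unbounded. Let $L=\{H\supt\alpha:\alpha\in\R^V\}$. For $w=H\supt\alpha$, every $S\in\F$ has the same weight $\allones\supt\alpha$. We will work at a typical positive point of $L$, where all solutions are tied.

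\begin{lemma}\label{lem:base}
There is a positive $w^0\in L$ at which all entries of $A$, $b$, and $c$ are differentiable, and which has the following property. For all $d\in L$ and $x\in X(w^0)$, there are sequences $t_k\downarrow0$, $d_k\to d$ in $L$, and $x_k\to x$ with $x_k\in X(w^0+t_kd_k)$.
\end{lemma}

\begin{proof}
The set $X(w)$ is given by $x\ge\allzeros$, $A(w)x\le b(w)$, and $c(w)\supt x\ge v(w)$. Adding slack variables, write it as $\{z\ge\allzeros: N(w)z=f(w)\}$, where $N(w)$ has full row rank. The positive vectors form a nonempty open subset of $L$. Classify them by the signs of all maximal minors of $[N(w)\ f(w)]$. There are finitely many classes, all measurable, so some class $Z$ has positive Lebesgue measure in $L$.

A monotone function of one variable is differentiable almost everywhere, and each coordinate $w_e$ is a nonzero linear function on $L$. Hence, at almost every point of $Z$, all entries are differentiable as functions on $\R^E_{>0}$. By the Lebesgue density theorem, we may choose such a point $w^0$ at which $Z$ has density one in $L$. Then, for each $d\in L$, there are $t_k\downarrow0$ and $d_k\to d$ with $w^0+t_kd_k\in Z$.

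The vector $z$ corresponding to $x$ is a convex combination of basic feasible solutions plus a nonnegative combination of extreme rays, and each extreme ray is given by a basis and one entering variable. By Cramer's rule, the entries of these vectors are, up to sign, ratios of maximal minors. The same bases therefore give basic feasible solutions and nonnegative rays throughout $Z$, and these are continuous at $w^0$. Combining them with the same coefficients yields $x_k$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a monotone program with $r$ rows and $s$ columns for a partition problem. There are weights $w^0$ and a nonnegative matrix $T\in\R^{E\times s}$ such that $X=X(w^0)$ satisfies the following.
\begin{enumerate}
\item $HTx=\allones$ for every $x\in X$, and $\rank(HT)\le r$.
\item For every $S\in\F$, there is $x^S\in X$ with $Tx^S=\chi_S$.
\item There is an affine subspace $W$ with $T(X\cap W)=K$. In particular, $r+s\ge\xc(K)$.
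\end{enumerate}
\end{theorem}

\begin{proof}
Take $w^0$ from \Cref{lem:base}, and let $Y=Y(w^0)$ and $\rho=\psi'(h(w^0))>0$. For $x,y\ge\allzeros$, the Lagrangian
\[
\Lambda_w(x,y)=c(w)\supt x+b(w)\supt y-y\supt A(w)x
\]
is nondecreasing in $w$, and it satisfies
\begin{equation}\label{eq:saddle}
\Lambda_w(x,y)\ge v(w)\ \text{ if }x\in X(w),\qquad\qquad
\Lambda_w(x,y)\le v(w)\ \text{ if }y\in Y(w).
\end{equation}
Let $g(x,y)\in\R^E$ be the gradient of $\Lambda_w(x,y)/\rho$ with respect to $w$ at $w^0$. The map $g$ is affine in each argument. For fixed $y\ge\allzeros$, monotonicity shows that it has the form $g(x,y)=g(\allzeros,y)+T_yx$ with $g(\allzeros,y)\ge\allzeros$ and $T_y\ge\allzeros$. We establish three properties of $g$.

\medskip\noindent
\emph{(a) For all $x\in X$ and $y\in Y$, we have $Hg(x,y)=\allones$.}

Let $d=H\supt\alpha$, take the sequences of \Cref{lem:base}, and put $w^k=w^0+t_kd_k$. By \eqref{eq:saddle},
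\[
v(w^k)-v(w^0)\le\Lambda_{w^k}(x_k,y)-\Lambda_{w^0}(x_k,y).
\]
Divide by $\rho t_k$ and let $k\to\infty$. Since $h$ is linear on $L$, the left side tends to $\alpha\supt\allones$. The right side tends to $d\supt g(x,y)=\alpha\supt Hg(x,y)$. The resulting inequality holds for both $\alpha$ and $-\alpha$, which proves (a).

\medskip\noindent
\emph{(b) For every $S\in\F$, there is $x^S\in X$ such that $g(x^S,y)=\chi_S$ for all $y\in Y$.}

Obtain $w'$ from $w^0$ by slightly lowering all weights outside $S$, and choose $x^S\in X(w')$. The set $S$ is optimal at $w^0$ and keeps its weight, so $v$ is constant on the box $w'\le w\le w^0$. For $w$ in this box, monotonicity shows that $x^S$ remains feasible and that its objective value does not drop. Hence, $x^S\in X(w)$, and in particular $x^S\in X$. For $y\in Y$, we obtain
\[
v(w^0)=v(w)\le\Lambda_w(x^S,y)\le\Lambda_{w^0}(x^S,y)\le v(w^0).
\]
Thus, $\Lambda_w(x^S,y)$ is constant on the box, and $g(x^S,y)$ vanishes outside $S$. The columns of $H$ indexed by $S$ are nonzero and have disjoint supports. So $\chi_S$ is the only solution of $Hg=\allones$ that vanishes outside $S$, and (b) follows from (a).

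\medskip\noindent
\emph{(c) For all $x\in X$ and $d\in\R^E$, we have $\inf_{y\in Y}d\supt g(x,y)\le\max_{S\in\F}d(S)$.}

By (a), adding a multiple of $w^0$ to $d$ shifts both sides equally. We may therefore assume $d\ge\allzeros$. Let $\mu=\max_Sd(S)$ and $w^t=w^0+td$ for $t>0$. Since all solutions are tied at $w^0$, we have $h(w^t)=h(w^0)+t\mu$. Choose $y^t\in Y(w^t)$. By monotonicity, $y^t$ is dual feasible at $w^0$, and $b(w^0)\supt y^t\le v(w^t)$. As $v(w^t)\to v(w^0)$, Hoffman's bound shows that the distance from $y^t$ to $Y$ tends to zero as $t\downarrow0$. Moreover, \eqref{eq:saddle} gives
\begin{equation}\label{eq:quot}
\frac{\Lambda_{w^t}(x,y^t)-\Lambda_{w^0}(x,y^t)}{\rho t}\le\frac{v(w^t)-v(w^0)}{\rho t}\longrightarrow\mu .
\end{equation}
The left side equals $\gamma_0(t)+\sum_i\gamma_i(t)y^t_i$, where $\gamma_0(t)$ and $\gamma_i(t)$ are the difference quotients of $c\supt x/\rho$ and $(b-Ax)_i/\rho$. These are nonnegative, and their limits $\gamma_i$ satisfy $\gamma_0+\sum_i\gamma_iy_i=d\supt g(x,y)$ for all $y$. Fix $\eta\in(0,1)$. For small $t$, we have $\gamma_i(t)\ge(1-\eta)\gamma_i$ for all $i\ge0$, including those with $\gamma_i=0$. Hence, the left side of \eqref{eq:quot} is at least $(1-\eta)\,d\supt g(x,y^t)$. Since $g(x,\cdot)$ is affine, replacing $y^t$ by a nearest point of $Y$ changes this quantity by $o(1)$. Letting $t\downarrow0$ and then $\eta\downarrow0$ proves (c).

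\medskip
Now fix $\bar y\in Y$. By (b), $\allzeros\le g(\allzeros,\bar y)\le\chi_S$ for every $S\in\F$, so $g(\allzeros,\bar y)=\allzeros$. Let $J$ index the variables that are positive somewhere on $X$, and obtain $T$ from $T_{\bar y}$ by setting the columns outside $J$ to zero. Then $Tx=g(x,\bar y)$ on $X$, and the three statements follow.
\begin{enumerate}
\item The equation is (a). As $X$ is a face of the feasible region, its affine hull is cut out by the constraints that are tight on all of $X$. Its direction space is thus the kernel in $\R^J$ of at most $r$ rows of $A(w^0)$. The matrix $HT$ vanishes on this kernel and outside $J$, so its rank is at most $r$.
\item This is (b).
\item Let $W=\{x\in\R^s: g(x,y)=g(x,\bar y)\text{ for all }y\in Y\}$, an affine subspace. It contains every $x^S$ by (b), so $K\subseteq T(X\cap W)$. For $x\in X\cap W$, property (c) says that $d\supt Tx\le\max_Sd(S)$ for all $d$, so $Tx\in K$. Finally, $X\cap W$ is described by equations and the $r+s$ inequalities of $(P_{w^0})$.\qedhere
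\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:general}
Every monotone program for non-bipartite matching has size $2^{\Omega(n)}$, and there is a monotone game of size $2^{O(n)}$.
\end{corollary}

\begin{proof}
The lower bound combines \Cref{thm:main} with Rothvoss's theorem. For the upper bound, take the degree constraints and the odd-set constraints of \citet{Edm65} for sets of at least three vertices. This LP has fixed $A$, fixed $b>\allzeros$, and $c=w$.
\end{proof}

\paragraph{The Value Forces the Roles}
In a monotone game, $X$ is the set of the hider's maximin strategies at $w^0$, up to rescaling. Column $j$ of $T$ records how sensitive her $j$th pure strategy is to each weight. \Cref{thm:main} says that if we read this column as a weighted set of edges, then each of her maximin strategies is a fractional perfect matching, and every perfect matching occurs. Although only the value was prescribed, she is playing a primal LP of the problem.

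\begin{remark}
The proof is local. It works if the program is only defined on an open set of positive weights that meets $L$. For both matching problems, the lower bounds therefore hold even if all weights are promised to lie in $(1,1+\varepsilon)$.
\end{remark}

\subsection{The Assignment Problem}

For the assignment problem, the first two parts of \Cref{thm:main} have a converse. Call a nonnegative matrix $T$ with rows indexed by $E$ \emph{admissible} if every $\chi_S$ with $S\in\F$ is a nonnegative combination of its columns.

\begin{proposition}\label{prop:char}
For the assignment problem, the following are equivalent.
\begin{enumerate}
\item There is a monotone program with at most $r$ rows and at most $s$ columns.
\item There is an admissible matrix $T$ with at most $s$ columns and $\rank(HT)\le r$.
\item There is a monotone game with at most $r$ rows, at most $s$ columns, and value $1/h(w)$, in which $A$ is fixed, $b=\allones$, and $c$ is linear in $w$.
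\end{enumerate}
\end{proposition}

\begin{proof}
The first statement implies the second by \Cref{thm:main}, and the third trivially implies the first. Assume the second, and delete all zero columns of $T$, so that $c=T\supt w$ is positive. For $S\in\F$, choose $x^S\ge\allzeros$ with $Tx^S=\chi_S$. The rows of $HT$ span a space of dimension at most $r$, and each has inner product $1$ with $x^S$. Their affine hull therefore has dimension at most $r-1$. Inside this affine hull, choose a simplex containing all of them, and let its at most $r$ vertices be the rows of $A$.

The rows of $HT$ are convex combinations of those of $A$. Thus, if $x\ge\allzeros$ and $Ax\le\allones$, then $Tx$ is a fractional matching. Since the graph is bipartite, $c\supt x=w\supt Tx\le h(w)$. Conversely, the rows of $A$ are affine combinations of those of $HT$, so $Ax^S=\allones$, and $c\supt x^S=w(S)$. Hence, the LP has value $h(w)$, and \Cref{prop:ABV} applies.
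\end{proof}

In other words, scaling the columns of a fixed matrix is as powerful here as any monotone reduction. The matrix $A$ in this proof may have negative entries, so the construction uses the generalization of \citet{ABV24}.

It remains to study admissible matrices. Write $E_j\subseteq E$ for the support of column $j$. Nonnegativity implies:
\begin{equation}\label{eq:cover}
\text{for every perfect matching $S$ and every $e\in S$, there is $j$ with $e\in E_j\subseteq S$.}
\end{equation}

\begin{theorem}\label{thm:exact}
Consider the assignment problem with $n\ge4$.
\begin{enumerate}
\item Every monotone program has $s\ge n^2$ columns.
\item Every monotone program with $r\le2n-2$ rows has $s\ge2(n-1)^2+1$ columns.
\item There are monotone games of dimensions $(2n-1)\times n^2$ and $(2n-2)\times(2(n-1)^2+1)$.
\end{enumerate}
Consequently, for $n\ge5$, the least size of a monotone game is exactly $n^2+2n-1$.
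\end{theorem}

\begin{proof}
For the lower bounds, let $T$ be admissible with $s$ columns and $\rank(HT)\le r$. Call an edge $e$ \emph{missing} if no column has support $\{e\}$, and let $a$ be the number of missing edges.
\begin{enumerate}
\item There are $a(n-1)!$ pairs $(e,S)$ with $e\in S$ missing. By \eqref{eq:cover}, each is served by a column whose support is a matching of some size $k\ge2$. Such a column serves at most $k(n-k)!$ pairs. This expression is nonincreasing for $2\le k\le n-1$, and at $k=n$ it equals $n\le2(n-2)!$. It is therefore at most $2(n-2)!$, so there are at least $a(n-1)/2$ such columns. Adding the columns supported on one edge gives
\begin{equation}\label{eq:count}
s\ge n^2-a+\frac{a(n-1)}2=n^2+\frac{a(n-3)}2\ge n^2 .
\end{equation}

\item We have $\rank(HT)<2n-1=\rank(H)$, so there is a nonzero $u\in L$ with $u\supt T=\allzeros$. Write $u_{ij}=\alpha_i+\beta_j$. Every edge with $u_e\ne0$ is missing, and $u(S)=0$ for every perfect matching $S$. We claim that $u$ has at least $2n-2$ nonzero entries.

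If $\alpha$ is constant, then $u_{ij}$ depends only on $j$, and these $n$ numbers sum to zero. At least two are nonzero, which gives $2n$ nonzero entries. The case of constant $\beta$ is symmetric. Otherwise, we may assume that some $u_{ij}=0$. Let $p$ and $q$ be the multiplicities of $\alpha_i$ in $\alpha$ and of $\beta_j$ in $\beta$, so $1\le p,q\le n-1$. Then $u_{i'j'}\ne0$ whenever exactly one of $\alpha_{i'}=\alpha_i$ and $\beta_{j'}=\beta_j$ holds. This gives $p(n-q)+q(n-p)$ nonzero entries. The expression is affine in each of $p$ and $q$, and it is at least $2n-2$ at the four corners of their range. The claim follows.

Hence, $a\ge2n-2$, and \eqref{eq:count} yields $s\ge n^2+(n-1)(n-3)=2(n-1)^2+1$.

\item We apply \Cref{prop:char}. The identity matrix is admissible, and $\rank(H)=2n-1$. For the second game, take as columns the indicator vectors of $\{(1,1)\}$, and of $\{(i,j)\}$ and $\{(1,j),(i,1)\}$ for all $i,j\ge2$. Every perfect matching is a disjoint union of such sets. The columns of $HT$ lie in the column space of $H$, and they have equal entries at the first left vertex and the first right vertex. So $\rank(HT)\le2n-2$.
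\end{enumerate}
For the last assertion, $r\ge2n-1$ gives $r+s\ge n^2+2n-1$ by the first part. If $r\le2n-2$, the second part gives $r+s\ge2(n-1)^2+2=n^2+2n-1+(n-1)(n-5)$.
\end{proof}

Next, we ask how many rows can be saved if polynomially many columns are allowed.

\begin{theorem}\label{thm:threshold}
Consider the assignment problem with $n\ge4$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item There is a monotone game with at most $(1+\varepsilon)n$ rows and at most $n^{\lceil1/\varepsilon\rceil+1}$ columns.
\item Every monotone program with at most $(1-\varepsilon)n$ rows has at least $\frac12(n/3)^{\varepsilon^2n/24}$ columns.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use \Cref{prop:char}.
\begin{enumerate}
\item Let $k=\lceil1/\varepsilon\rceil$, and split the left vertices into $\lceil n/k\rceil$ groups of size at most $k$. As columns of $T$, take the indicator vectors of all matchings whose set of left endpoints is a group. This matrix is admissible and has at most $n^{k+1}$ columns. Each column of $HT$ is constant on every group and has the same sum on both sides of the graph. Hence, $\rank(HT)\le n+\lceil n/k\rceil-1\le(1+\varepsilon)n$.

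\item Let $T$ be admissible with $\rank(HT)\le(1-\varepsilon)n$, and put $k=\varepsilon^2n/24$. Call a perfect matching \emph{light} if every support $E_j$ contained in it has at most $k$ edges. We show that at most half of all perfect matchings are light.

Draw a uniformly random perfect matching $S$ in $n$ steps, where step $t$ matches the left vertex $t$ to a random unused right vertex. Let $Z_0\subseteq\R^V$ be the column space of $HT$. Let $Z_t$ consist of the vectors in $Z_{t-1}$ that have equal entries at the two ends of the $t$th edge. Call step $t$
\begin{itemize}
\item \emph{idle} if $Z_t=Z_{t-1}$;
\item \emph{early} if at least $\varepsilon n/2$ right vertices are unused when it begins;
\item \emph{narrow} if at most $k$ right vertices $u$ satisfy $z_u=z_t$ for all $z\in Z_{t-1}$.
\end{itemize}
Since $T$ is admissible, $\allones\in Z_0$, and hence $\allones\in Z_n$. So at least $\varepsilon n+1$ steps are idle, and at least $m=\lceil\varepsilon n/2\rceil$ of these are early.

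If $S$ is light, then every step $t$ is narrow. Indeed, by \eqref{eq:cover}, some $E_j\subseteq S$ contains the $t$th edge. Column $j$ of $HT$ then belongs to $Z_n\subseteq Z_{t-1}$, is positive at $t$, and is nonzero at no more than $k$ right vertices.

Whether a step is narrow depends only on the preceding steps. Given those, an early step is both narrow and idle with probability at most $2k/(\varepsilon n)$. A union bound over sets of $m$ early steps shows that $S$ is light with probability at most
\[
\binom nm\left(\frac{2k}{\varepsilon n}\right)^m\le\left(\frac6\varepsilon\cdot\frac{2k}{\varepsilon n}\right)^m=2^{-m}\le\frac12 .
\]
Thus, at least $n!/2$ perfect matchings contain a support with more than $k$ edges. A support with $\ell>k$ edges lies in at most $(n-\ell)!\le n!\,(n/3)^{-k}$ of them, because $n!/(n-\ell)!\ge(n!)^{\ell/n}\ge(n/3)^\ell$. The bound follows.\qedhere
\end{enumerate}
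\end{proof}

\section{Discussion}
\label{sec:discussion}

Within the class of monotone reductions, von Neumann's game is essentially the smallest one, and it has no polynomial-size counterpart for non-bipartite graphs. We close by examining the assumptions behind these conclusions.

\subsection{Games with Negative Payments}

The perfect matching polytope $K$ of $K_n$ has polynomial \emph{virtual extension complexity}: there are polytopes $Q$ and $R$ of polynomial extension complexity whose Minkowski sum satisfies $K+Q=R$ \citep{VEF26}. We use this result to show that \Cref{cor:general} is sharp. The first part below resembles an observation of \citet{Hru20}, that general computations become monotone after adding a large simple term.

\begin{theorem}\label{thm:signed}
For non-bipartite matching, the following objects exist and have size polynomial in $n$.
\begin{enumerate}
\item A program with value $h(w)$, fixed $A$, and affine $b$ and $c$, in which all entries of $b$ and all but one entry of $c$ are nondecreasing in $w$.
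\item A game with value $1/h(w)$ for all $w>\allzeros$, in which each payment has the form $\alpha/w_e+\beta/w_f$ for edges $e,f$ and real constants $\alpha,\beta$.
\end{enumerate}
\end{theorem}

If all constants in the second part were nonnegative, the game would be monotone and hence of size $2^{\Omega(n)}$.

\begin{proof}
Passing to normalized slack variables, write $R$ and $-Q$ as $\{T_iz: z\in\Delta_i,\ F_iz=\allzeros\}$ for $i=1,2$. Here $\Delta_i$ is a probability simplex, and all dimensions are polynomial. Since $K+Q=R$,
\begin{equation}\label{eq:virtual}
h(w)=\max\{w\supt T_1z: z\in\Delta_1,\ F_1z=\allzeros\}+\min\{w\supt T_2z: z\in\Delta_2,\ F_2z=\allzeros\}.
\end{equation}
\begin{enumerate}
\item Add a constant $\gamma$ to all entries of $T_1$ and $T_2$, obtaining nonnegative matrices $T_1'$ and $T_2'$. This increases the right side of \eqref{eq:virtual} by $2\gamma w(E)$. By duality, the minimum becomes $\max\{\theta:\theta\allones+F_2\supt u\le (T_2')\supt w\}$. Merge the two maximization problems, and add a variable fixed to $1$ with objective coefficient $-2\gamma w(E)$. Splitting equations and free variables gives the required program.

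\item Let $\sigma=w(E)$ and $\hat w=w/\sigma$. We first construct a game whose payments are linear in $\hat w$ and whose value is $1/h(\hat w)$.

By Hoffman's bound, there is a constant $\kappa_0$ such that the maximum in \eqref{eq:virtual} at $\hat w$ equals $\max_{z\in\Delta_1}(\hat w\supt T_1z-\kappa_0\|F_1z\|_\infty)$ for every probability vector $\hat w$. This is the value of a game in which the minimizer picks a row of $F_1$ and a sign. The minimum is treated symmetrically. Playing both games at once and adding the payments gives a game $G$, affine in $\hat w$, with value $h(\hat w)\ge1/|E|$.

By \Cref{prop:ABV}, the LP $\max\{\allones\supt\xi:G\xi\le\allones,\ \xi\ge\allzeros\}$ has value $1/h(\hat w)\le|E|$. Its optimal primal and dual solutions have coordinate sum at most $|E|$. Restrict its Lagrangian $\allones\supt\xi+\allones\supt\eta-\eta\supt G\xi$ to the two simplices of nonnegative vectors with coordinate sum at most $|E|$. Taking their vertices as pure strategies, with the row player choosing $\xi$, gives a game $G'$ with value $1/h(\hat w)$. Its payments are affine in the probability vector $\hat w$, so $G'=\sum_e\hat w_eG^e$ for constant matrices $G^e$. Let $\kappa$ bound all absolute row and column sums of these matrices.

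In the final game, the row player picks an edge $e$, a row $i$ of $G'$, and a \emph{test} $a$. The column player picks an edge $f$, a column $j$ of $G'$, and a test $a'$. A test of the row player is a triple $(f',f'',j')$, viewed as the function
\[
a(f,j)=[j=j']\,\bigl([f=f']-[f=f'']\bigr),
\]
where brackets denote indicators. Tests $a'(e,i)$ of the column player are defined in the same way. The payment is
\[
\frac{[e=f]\,G^e_{ij}-\kappa\,a'(e,i)}{w_e}+\frac{\kappa\,a(f,j)}{w_f}.
\]

Fix a mixed strategy of the column player. Let $\tau_{fj}$ be its marginal on $(f,j)$, let $q_j=\sum_f\tau_{fj}$, and let
\[
\delta=\max_{f',f'',j}\left(\frac{\tau_{f'j}}{w_{f'}}-\frac{\tau_{f''j}}{w_{f''}}\right)\ge0 .
\]
Since $q_j/\sigma$ is a weighted average of the numbers $\tau_{fj}/w_f$, it is within $\delta$ of each of them. The row player replies with a test attaining $\delta$, and he picks $(e,i)$ with probability $\hat w_ep_i$, where $p$ is a maximin strategy of $G'$. Then $a'(e,i)/w_e$ has expectation zero for every test $a'$. His expected payment is therefore
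\[
\sum_{e,i,j}\hat w_ep_iG^e_{ij}\frac{\tau_{ej}}{w_e}+\kappa\delta
\ \ge\ \frac{p\supt G'q}{\sigma}
\ \ge\ \frac1{\sigma h(\hat w)}=\frac1{h(w)}.
\]
Symmetrically, the column player can hold every mixed strategy of the row player to at most $1/h(w)$. By the Minimax Theorem, this is the value.\qedhere
\end{enumerate}
\end{proof}

\subsection{Approximation and Open Problems}

Exactness also matters for \Cref{cor:general}. It is well known that keeping only the odd-set constraints on $O(1/\varepsilon)$ vertices approximates the optimum within a factor $1+\varepsilon$. This gives a game with nonincreasing payments and $n^{O(1/\varepsilon)}$ strategies. Our proof differentiates the value, so it gives no lower bound for approximate games. We leave open whether $2^{\Omega(1/\varepsilon)}$ strategies are needed for $\varepsilon\ge1/n$ when the weights may enter the constraints.

For the assignment problem, \Cref{prop:char} turns the whole trade-off between rows and columns into a question about nonnegative matrices. We have determined its first two steps exactly and located its threshold. The behavior close to $r=n$ remains to be understood.

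\end{document}
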